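# A Short Proof of Regret Bounds for Online Kernel Selection in Continuous Kernel Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liao, Xu, and Wen (2021) gave $O(\sqrt T)$ regret bounds for two categories of online kernel selection over an interval of Gaussian bandwidths. Their analysis splits the two regrets into five instantaneous regrets and studies gradient descent on both the weights and the bandwidth. We give a short proof that needs no analysis of the bandwidth descent. Their assumptions keep the buffered points apart, and on such points all the Gaussian norms are equivalent. The first bound then follows from one telescoping sum, and the second from a direct estimate. We obtain the $O(\sqrt T)$ rates without the additional conditions of the original paper. We also recover its explicit inequalities, unchanged at its tuning, and for all other parameters after enlarging the radius by a constant factor. Two examples show that some enlargement is necessary.

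## Introduction

Online kernel selection chooses a kernel and trains a hypothesis during the same pass over an arbitrary sequence of examples. Its regret is measured against the best hypothesis for the best kernel. Regret analysis is harder than for a fixed kernel for two reasons: (1) the norm in which the learner takes its steps changes over time; (2) the competing hypothesis need not belong to the learner's current space.

For a finite kernel set, each kernel can be treated as an expert (Yang et al. 2012; Foster et al. 2017), and the resulting bounds grow with the number of candidates. For a continuous kernel space, Chen et al. (2016) adapted the Gaussian bandwidth by gradient steps, and Zhang and Liao (2020) bounded the expected regret of a budgeted method. Zhang et al. (2021) introduced the two categories studied here, selection-post-training (OKS-SPT) and training-post-selection (OKS-TPS). Their main result, Theorems 2 and 3 with the accompanying remarks, is a worst-case regret bound of order $O(\sqrt T)$ for each category. We know of no later proof of it.

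Both categories use the approximate linear dependence test of Engel, Mannor, and Meir (2004) and the projected update of the Projectron (Orabona, Keshet, and Caputo 2008). Li and Liao (2023) bounded the hinge-loss regret of such updates for a fixed kernel. Our telescoping sum is the one that Orabona, Crammer, and Cesa-Bianchi (2015, Lemma 1) use for time-varying regularizers.

Our other tool comes from approximation theory. Gaussian kernel matrices on separated points are known to be well conditioned (Narcowich and Ward 1992; Schaback 1995). We derive this from the inequality of Ingham (1936) and Kahane (1962), with a test function of the kind used by Baiocchi, Komornik, and Loreti (1999). We accommodate one unseparated point by cancelling a term, an idea that goes back to Haraux (1989).

The contribution of this paper is to show that these two tools suffice, and we prove both in the form needed. We first write the two categories as one recursion. Then we compare the Gaussian norms, bound the two regrets, and recover the original inequalities. Finally, we give the two examples.

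## Notations and Preliminaries

The examples are $(x_t,y_t)\in\mathcal X\times\{-1,1\}$ for $t\in[T]=\{1,\dots,T\}$, where $\mathcal X\subset\mathbb R^d$ is compact. The loss $\ell$ is the hinge loss. Our upper bounds use only that it is convex and $1$-Lipschitz in the prediction.

The candidate kernels are $\kappa_\sigma(x,z)=\exp(-\|x-z\|^2/2\sigma^2)$ with $\sigma\in\Omega=[\sigma_{\min},\sigma_{\max}]$. Fix $\xi\in(0,1]$ and put $\hat\sigma=\sqrt\xi\,\sigma_{\min}>0$. The *surrogate hypothesis space* $\widehat{\mathcal H}$ is the reproducing kernel Hilbert space (RKHS) of $\kappa_{\hat\sigma}$. It contains every candidate RKHS (Steinwart, Hush, and Scovel 2006). The regret of hypotheses $f_1,\dots,f_T$ against $u\in\widehat{\mathcal H}$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big[\ell(f_t(x_t),y_t)-\ell(u(x_t),y_t)\big].$$

Zhang et al. (2021) state their bounds with $R=\sup_{f\in\widehat{\mathcal H}}\|f\|_{\widehat{\mathcal H}}$. Over a whole RKHS this supremum is infinite, so the bounds have content only when $R$ is read as a bound on the hypotheses involved. Throughout, $R$ is any number such that
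$$\|u\|_{\widehat{\mathcal H}}\le R,\qquad \|f_t\|_{\widehat{\mathcal H}}\le R\quad(t\in[T]).\tag{1}$$
The competitor $u$ is otherwise arbitrary. In particular, it may be the best hypothesis in hindsight.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$, $\hat\sigma$ and $\sigma_{\max}$.

## Online Kernel Selection Categories

In this section, we restate the two algorithms of Zhang et al. (2021) in terms of their weights.

### Hypothesis Sketch Sequence

A *weight vector* is a finitely supported function $w:\mathbb R^d\to\mathbb R$. We write $\|w\|_2$ for its Euclidean norm and $e_x$ for the unit weight at $x$. Define
$$w[f]=\sum_z w(z)f(z),\qquad K_\sigma w=\sum_z w(z)\kappa_\sigma(\cdot,z),\qquad \langle w,w'\rangle_\sigma=w[K_\sigma w'].$$
The associated norm $\|w\|_\sigma$ is the norm of $K_\sigma w$ in the RKHS of $\kappa_\sigma$. The reproducing property and the Cauchy–Schwarz inequality give
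$$|w[f]|\le\|w\|_{\hat\sigma}\|f\|_{\widehat{\mathcal H}},\qquad\text{and in particular}\qquad |f(x)|\le\|f\|_{\widehat{\mathcal H}}.\tag{2}$$

At round $t$, the learner holds a bandwidth $\sigma_t\in\Omega$, a buffer $\mathcal V_t$ and a weight vector $w_t$ supported on $\mathcal V_t$. It predicts with the *hypothesis sketch* $f_t=K_{\sigma_t}w_t$. Initially $\mathcal V_1=\emptyset$ and $w_1=0$.

### Two Categories

Kernel selection takes a gradient step of size $\eta_\sigma$ on the current loss as a function of $\sigma$, clipped to $\Omega$ if necessary. Training uses a bandwidth $s_t$ and a threshold $\epsilon\in[0,1]$.

- **OKS-SPT** trains with $s_t=\sigma_t$ and $\epsilon=\mu$. If the buffer has grown, it then selects $\sigma_{t+1}$. Otherwise $\sigma_{t+1}=\sigma_t$.
- **OKS-TPS** selects $\sigma_{t+1}$ first, and then trains with $s_t=\sigma_{t+1}$ and $\epsilon=\nu$.

Training inserts $x_t$ into the buffer exactly when $\det\boldsymbol K_{s_t,\mathcal V_t\cup\{x_t\}}/\det\boldsymbol K_{s_t,\mathcal V_t}>\epsilon$. Here the denominator is the determinant of the kernel matrix of the buffer, and the numerator is that of the same matrix bordered by $x_t$. By the Schur complement formula, the ratio is the squared $\|\cdot\|_{s_t}$-distance from $e_{x_t}$ to the weight vectors supported on $\mathcal V_t$.

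If $x_t$ is inserted, the learner takes a kernelized gradient step of size $\eta_f$. If not, it adds the compensation that minimizes the gradient error, which is the orthogonal projection of that step. Both cases read
$$w_{t+1}=w_t+\eta_f a_tp_t.\tag{3}$$
Here $-a_t\in[-1,1]$ is a subgradient of $\ell(\cdot,y_t)$ at $(K_{s_t}w_t)(x_t)$, and $p_t$ is the $\langle\cdot,\cdot\rangle_{s_t}$-orthogonal projection of $e_{x_t}$ onto the weight vectors supported on $\mathcal V_{t+1}$. The residual $r_t=e_{x_t}-p_t$ is supported on $\mathcal V_t\cup\{x_t\}$, and
$$r_t=0\ \text{ if $x_t$ is inserted},\qquad \|r_t\|_{s_t}\le\sqrt\epsilon\ \text{ otherwise}.\tag{4}$$

## Regret Analyses for the Two Categories

In this section, we state the norm comparison and the two regret bounds, and relate them to the original results. Complete proofs are in the supplementary material below.

### Norms on a Separated Buffer

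Call a finite set *separated* if its points are at mutual distance at least $\hat\sigma$.

**Lemma 1.** *Let $\mathcal V$ be separated, $x\in\mathbb R^d$, and $\sigma,s\in[\hat\sigma,\sigma_{\max}]$.*

*(a) $\sum_{z\in\mathcal V}\kappa_\sigma(x,z)\lesssim1$.*

*(b) If $w$ is supported on $\mathcal V$, then $\|w\|_2\lesssim\|w\|_\sigma\lesssim\|w\|_2$ and $\big|\partial_\sigma\|w\|_\sigma^2\big|\lesssim\|w\|_2^2$.*

*(c) If $w$ is supported on $\mathcal V\cup\{x\}$, then $\|w\|_s\lesssim\|w\|_\sigma$.*

When $\mathcal V_t$ is separated, part (b) together with (1) and (2) gives $\|w_t\|_2^2\lesssim\|w_t\|_{\sigma_t}^2=w_t[f_t]\lesssim R\|w_t\|_2$. Hence
$$\|w_t\|_2\lesssim R\qquad(t\in[T]).\tag{5}$$

### Regret Bounds of Online Kernel Selection

**Regret Bound for OKS-SPT.** Beyond the rules already described, the original assumption is the following.

**Assumption 1.** *The points of $\mathcal V_T$ are at mutual distance greater than $\sqrt3\,\sigma_{\max}$, and $|\partial_\sigma(K_\sigma w_{t+1})(x_t)|\le L$ at $\sigma=\sigma_t$ for all $t\in[T]$.*

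Let $N=|\mathcal V_{T+1}|$ be the number of insertions, and let $P=\sum_{t=2}^T|\sigma_t-\sigma_{t-1}|$. Balls of radius $\sigma_{\max}/2$ around the points of $\mathcal V_T$ are disjoint, and the bandwidth moves only at insertions. Therefore
$$N\le N_0:=1+\Big(1+\frac{2\operatorname{diam}\mathcal X}{\sigma_{\max}}\Big)^d,\qquad P\le N\min\{L\eta_\sigma,\ \sigma_{\max}\}.\tag{6}$$

**Theorem 1.** *There is $C_0=C_0(d,\hat\sigma,\sigma_{\max})$ such that, under (1) and Assumption 1, OKS-SPT satisfies*
$$\mathrm{Reg}_T(u)\le\frac{C_0(1+P)R^2}{\eta_f}+\frac{\eta_fT}{2}+C_0R\sqrt\mu\,(T-N).$$

**Remark 1.** For fixed $R$ and $\mathcal X$, taking $\eta_f=\Theta(1/\sqrt T)$ and $\mu=O(1/T)$ gives regret $O(\sqrt T)$ for every $\eta_\sigma$. If also $\eta_\sigma=O(1/\sqrt T)$ and $L$ is fixed, the changes of bandwidth contribute only $O(1)$. To reach this rate, Zhang et al. (2021, Remark 2) further assume that the values of three families of hypotheses are $O(1/\sqrt T)$. That condition is not needed.

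**Regret Bound for OKS-TPS.** Here the original assumption separates every arriving point from the buffer.

**Assumption 2.** *For all $t\in[T]$ and $z\in\mathcal V_t$, we have $\|x_t-z\|>\sqrt3\,\sigma_t$.*

The original assumption also bounds a derivative in $\sigma$ by a constant $M$, which we do not use.

**Theorem 2.** *There is $C_0=C_0(d,\hat\sigma,\sigma_{\max})$ such that, under (1) and Assumption 2, OKS-TPS satisfies*
$$\mathrm{Reg}_T(u)\le C_0R\big(\sqrt T+\sqrt\nu\,T\big).$$

**Remark 2.** Taking $\nu=O(1/T)$ gives regret $O(R\sqrt T)$, without the two conditions on the best kernel required by Zhang et al. (2021, Remark 3). The proof also shows that Assumption 2 is restrictive: for small $\nu$ it forces all $T$ inputs to be separated, so the domain must grow with $T$. It therefore matters that $C_0$ does not depend on $\mathcal X$.

### Comparisons with Existing Theoretical Results

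Theorems 2 and 3 of Zhang et al. (2021) bound the regrets of OKS-SPT and OKS-TPS by $U_1+U_2+U_3$ and $J_1+J_2$, respectively, where
$$\begin{aligned}
U_1&=2RC\sqrt\mu\,[T-O(\ln T)]+\frac{R^2}{2\eta_f}+\frac{(C\sqrt\mu+1)^2}{2}\eta_fT,\qquad U_2=\widehat D_1,\\
U_3&=\frac{2C_{\max}\sigma_{\max}}{\sigma_{\min}^3}\widehat D_2+\frac{(\bar\sigma^*)^2}{2\eta_\sigma}+\frac{(\sigma_{\min}^{-3}C_{\max}\widehat D_2+L)^2}{2}\eta_\sigma T,\\
J_1&=\frac{(\bar\sigma^*)^2}{2\eta_\sigma}+\frac{M^2\eta_\sigma T}{2},\\
J_2&=2R\sum_tD_t^*+2RT\,O(\sqrt\nu)+\frac{R^2}{2\eta_f}+\frac{[\max_tD_t^*+O(\sqrt\nu)+1]^2}{2}\eta_fT.
\end{aligned}$$
Here $C$ is an unspecified constant, $C_{\max}$ is the squared diameter of the data, and $\bar\sigma^*$ is the best bandwidth in hindsight. The quantity $\widehat D_1$ is the largest discrepancy on the data between two hypotheses defined in hindsight, and $\widehat D_2$ is that between one of them and the updated sketch. The projection errors $D_t^*\ge0$ vanish at insertions.

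We need none of $U_2$, $U_3$, $J_1$ and $D_t^*$. Define
$$U(R)=2RC\sqrt\mu\,(T-N)+\frac{R^2}{2\eta_f}+\frac{\eta_fT}{2},\qquad J(R)=2RC\sqrt\nu\,T+\frac{R^2}{2\eta_f}+\frac{\eta_fT}{2}.$$
Then $U(R)\le U_1$, with the buffer size $N=O(1)$ as the $O(\ln T)$ term, and $J(R)\le J_2$.

**Corollary 1.** *Assume (1), with Assumption 1 for OKS-SPT and Assumption 2 for OKS-TPS, and fix $c>0$. There are constants $C$ and $\gamma$, depending only on $c,d,\hat\sigma,\sigma_{\max}$ and, for OKS-SPT, on $\operatorname{diam}\mathcal X$, such that the following hold.*

*(i) For all stepsizes and thresholds, and every $R'\ge\gamma R$, the regret of OKS-SPT is at most $U(R')$ and that of OKS-TPS is at most $J(R')$.*

*(ii) If $\eta_f\sqrt\mu\,(T-N)\ge cR$, the regret of OKS-SPT is at most $U(R)$. If $\nu T\ge c$, the regret of OKS-TPS is at most $J(R)$.*

Part (i) implies both original theorems as printed, and replaces their supremum by the finite radius $\gamma R$. Part (ii) gives them with any $R$ satisfying (1). For fixed $R$ and large $T$ it covers the original tuning, in which the stepsizes have order $1/\sqrt T$ and the thresholds have order $1/T$. Its conditions cannot be dropped, as the next section shows.

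Table 1 compares the two arguments.

| Ingredient | Zhang et al. (2021) | This paper |
|---|---|---|
| Kernel estimates | Inner products of kernel sections in $\widehat{\mathcal H}$ | Lemma 1 |
| Intermediate competitors | Three families | None |
| Regret decomposition | Three parts (SPT), two parts (TPS) | One telescoping sum (SPT), none (TPS) |
| Regret analysis of descent on $\sigma$ | Both categories | None |
| Buffer size | $O(\ln T)$ estimate | Volume bound (6) |
| Further conditions for $O(\sqrt T)$ | Both categories | None |

*Table 1: Ingredients of the two proofs. The middle column follows the outline in the published paper; we have not seen its supplement.*

Avoiding the analysis of descent on $\sigma$ also removes the need for convexity in $\sigma$. Separation makes each $\kappa_\sigma(x,z)$ convex in $\sigma$, but a loss such as $1-\eta_f\kappa_\sigma(x,z)$ is then concave.

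## Two Examples

This section shows that both original inequalities can fail if $R$ is only required to satisfy (1) and the parameters are unrestricted. Thus $\gamma$ cannot be taken to be $1$ in Corollary 1. The examples play no part in the upper bounds.

Let $d=1$, $\Omega=[1,1.1]$, $\xi=0.9$, $\sigma_1=1$ and $\eta_\sigma=1/\sqrt T$, with $T$ large and even. Consider the labelled points $(0,+1)$ and $(2,-1)$, whose distance exceeds $\sqrt3\,\sigma_{\max}$. Put
$$q=(1-e^{-2})^{-1}=1.1565\ldots,\qquad g=qK_1(e_0-e_2).$$
Then $g$ has zero loss on both points, so it is a best hypothesis in hindsight. The Fourier formula for the RKHS inner product gives $\langle\kappa_1(\cdot,x),\kappa_1(\cdot,z)\rangle_{\widehat{\mathcal H}}=e^{-(x-z)^2/2.2}/\sqrt{0.99}$. Hence
$$\|g\|_{\widehat{\mathcal H}}^2=2q^2(1-e^{-2/1.1})/\sqrt{0.99}=2.252\ldots<2.26.$$

**OKS-SPT.** Alternate the two points, with $\mu=1/T$ and $\eta_f=3/T$. Insertions occur only in the first two rounds. The derivative of the loss in $\sigma$ is zero in the first and positive in the second, so clipping keeps $\sigma_t=1$.

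After $j$ pairs of rounds the sketch is $(j\eta_f/q)g$, until this factor first exceeds $1$ and the updates stop. That happens before round $T$, and (1) holds with $u=g$ and $R^2=2.26$. The regret is at least
$$2\sum_{0\le j<q/\eta_f}\Big(1-\frac{j\eta_f}{q}\Big)\ge\frac q{\eta_f}>\frac{R^2}{2\eta_f}+0.008\,T.$$
All the hypotheses defined in hindsight can be taken equal to $g$, so $\widehat D_1$, $\widehat D_2$ and $L$ are bounded. For any $C$ independent of $T$, the other terms of $U_1+U_2+U_3$ are therefore $O(\sqrt T)$, and the inequality fails.

**OKS-TPS.** Present $T/2$ translates of the pair, once each, with $\nu=0$ and $\eta_f=q$. Every point is inserted, so $D_t^*=0$. Fix $T$ and let the gaps between the pairs tend to infinity. In the limit $\sigma_t=1$ as before, and each pair costs $1+(1+qe^{-2})=1+q$ and adds a translate of $g$ to the sketch.

The sum of these translates, multiplied by a factor tending to $1$, has zero loss. Thus for large gaps (1) holds with $R^2=1.13\,T$, and we may take $M=1$. The regret tends to $(1+q)T/2$, whereas
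$$J_1+J_2=\sqrt T+(1.13/q+q)T/2<(1+q)T/2-0.01\,T+\sqrt T.$$
The inequality therefore fails for $T\ge10^4$ and sufficiently large gaps.

## Conclusion

The regret bounds of OKS-SPT and OKS-TPS follow from the separation of the buffer, which makes all the candidate norms equivalent on the weight vectors that occur. The gradient rule for the bandwidth plays no part in the rates, and any selection rule with values in $\Omega$ achieves them. To show a benefit from that particular rule, one would need sharper constants or assumptions other than separation.

## Supplementary Material

### Proof of Lemma 1

*Part (a) and the upper bounds in (b).* By comparing volumes, at most $(1+2n/\hat\sigma)^d$ points of $\mathcal V$ lie within distance $n$ of $x$. Both $\kappa_\sigma(x,z)$ and $|\partial_\sigma\kappa_\sigma(x,z)|$ are $\lesssim e^{-\|x-z\|}$, so their sums over $z\in\mathcal V$ are $\lesssim1$. This proves (a). The two upper bounds in (b) follow by using $2|w(z)w(z')|\le w(z)^2+w(z')^2$ in $\|w\|_\sigma^2=\sum_{z,z'}w(z)w(z')\kappa_\sigma(z,z')$ and in its derivative.

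*The lower bound in (b).* Fix a smooth function $\varphi$ supported in the open ball of radius $\hat\sigma/4$, with $\|\varphi\|_{L^2}=1$. Let $\tilde\varphi$ be its unitary Fourier transform, which is bounded, and put $B=\sqrt2\,\|\nabla\varphi\|_{L^2}$. For any weight vector $w$, write $\tilde w(\zeta)=\sum_zw(z)e^{-i\zeta\cdot z}$. The Fourier representation of the Gaussian gives
$$\|w\|_\sigma^2=\Big(\frac{\sigma^2}{2\pi}\Big)^{d/2}\int|\tilde w(\zeta)|^2e^{-\sigma^2\|\zeta\|^2/2}\,d\zeta\ \gtrsim\int_{\|\zeta\|\le B+1}|\tilde w|^2.\tag{7}$$
Let $m$ be a weight vector whose support points are at mutual distance at least $\hat\sigma/2$. The terms of $F=\sum_zm(z)\varphi(\cdot-z)$ have disjoint supports, so Plancherel's theorem gives
$$\frac{B^2}{2}\|m\|_2^2=B^2\|F\|_{L^2}^2-\|\nabla F\|_{L^2}^2=\int(B^2-\|\zeta\|^2)\,|\tilde\varphi|^2|\tilde m|^2\ \lesssim\int_{\|\zeta\|\le B}|\tilde m|^2.\tag{8}$$
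Taking $m=w$ and using (7) proves $\|w\|_2\lesssim\|w\|_\sigma$.

*Part (c).* By (b), we may assume that $\mathcal V\ne\emptyset$ and $x\notin\mathcal V$. Let $z_0$ be a point of $\mathcal V$ nearest to $x$. Every other $z\in\mathcal V$ satisfies $\hat\sigma\le\|z-z_0\|\le2\|z-x\|$.

Put $h=\min\{1,\|x-z_0\|\}$, and choose $\theta$ with $\|\theta\|\le1$ and $\theta\cdot(x-z_0)=h$. The weight vector
$$m(z)=w(z)\sin\big(\theta\cdot(z-z_0)\big)$$
vanishes at $z_0$, so (8) applies to it. Also $|m(x)|\ge|w(x)|h/2$ and $2|\tilde m(\zeta)|\le|\tilde w(\zeta+\theta)|+|\tilde w(\zeta-\theta)|$. Hence (8) and (7) give $|w(x)|h\lesssim\|w\|_\sigma$.

Now let $b=w(x)(e_x-e_{z_0})$. For every $s\in[\hat\sigma,\sigma_{\max}]$,
$$\|b\|_s^2=2w(x)^2\big(1-\kappa_s(x,z_0)\big)\lesssim w(x)^2h^2\lesssim\|w\|_\sigma^2.$$
Since $w-b$ is supported on $\mathcal V$, part (b) yields
$$\|w\|_s\le\|w-b\|_s+\|b\|_s\lesssim\|w-b\|_\sigma+\|b\|_s\le\|w\|_\sigma+\|b\|_\sigma+\|b\|_s\lesssim\|w\|_\sigma.\qquad\square$$

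### Proof of Theorem 1

Here $s_t=\sigma_t$, and $\mathcal V_t$ is separated for $t\le T$. Define the potential $\Phi_\sigma(w)=\frac12\|w\|_\sigma^2-w[u]$. Since $p_t$ is an orthogonal projection of $e_{x_t}$ onto a subspace containing $w_t$, we have $\langle p_t,w_t\rangle_{\sigma_t}=f_t(x_t)$ and $\|p_t\|_{\sigma_t}\le1$. By convexity, the regret at round $t$ is at most $a_t(u(x_t)-f_t(x_t))$. Expanding the square with (3) shows that
$$a_t\big(u(x_t)-f_t(x_t)\big)=\frac{\Phi_{\sigma_t}(w_t)-\Phi_{\sigma_t}(w_{t+1})}{\eta_f}+\frac{\eta_f}{2}a_t^2\|p_t\|_{\sigma_t}^2+a_tr_t[u].$$
Summing over $t$ and using $w_1=0$, we obtain
$$\mathrm{Reg}_T(u)\le\frac{-\Phi_{\sigma_T}(w_{T+1})}{\eta_f}+\sum_{t=2}^T\frac{\|w_t\|_{\sigma_t}^2-\|w_t\|_{\sigma_{t-1}}^2}{2\eta_f}+\frac{\eta_fT}{2}+\sum_{t=1}^T|r_t[u]|.$$

By (1), (2) and Lemma 1(c), there is $C_1\lesssim1$ such that $|w[u]|\le C_1R\|w\|_{\sigma_t}$ whenever $w$ is supported on $\mathcal V_t\cup\{x_t\}$. Applied to $w_{T+1}$, this gives
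$$-\Phi_{\sigma_T}(w_{T+1})\le\max_{\rho\ge0}\,(C_1R\rho-\rho^2/2)=C_1^2R^2/2.$$
Applied to $r_t$ and combined with (4), it gives $\sum_t|r_t[u]|\le C_1R\sqrt\mu\,(T-N)$. Finally, Lemma 1(b) and (5) give $\|w_t\|_{\sigma_t}^2-\|w_t\|_{\sigma_{t-1}}^2\lesssim R^2|\sigma_t-\sigma_{t-1}|$, and the right-hand sides sum to $R^2P$. $\square$

### Proof of Theorem 2

By Assumption 2 and induction, $x_t\notin\mathcal V_t$ and $\mathcal V_t\cup\{x_t\}$ is separated for every $t$. Since the loss is $1$-Lipschitz,
$$\mathrm{Reg}_T(u)\le\sum_t|u(x_t)|+\sum_t|f_t(x_t)|.\tag{9}$$

Suppose that some $x_t$ is not inserted. Then $r_t(x_t)=1$, so Lemma 1(b) and (4) give $1\le\|r_t\|_2\lesssim\sqrt\nu$. By (1) and (2), the right side of (9) is at most $2RT\lesssim R\sqrt\nu\,T$.

Otherwise $x_1,\dots,x_T$ are distinct and separated. With $w=\sum_t\operatorname{sgn}(u(x_t))e_{x_t}$, inequality (2) and Lemma 1(b) give
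$$\sum_t|u(x_t)|=w[u]\lesssim R\|w\|_2\le R\sqrt T.$$
Moreover $p_t=e_{x_t}$ for all $t$, so each weight is set once, and $w_t$ is the restriction of $w_T$ to $\mathcal V_t$. By Lemma 1(a), the Cauchy–Schwarz inequality and (5),
$$\sum_t|f_t(x_t)|\le\sum_z|w_T(z)|\sum_t\kappa_{\sigma_{\max}}(x_t,z)\lesssim\sqrt T\,\|w_T\|_2\lesssim R\sqrt T.\qquad\square$$

### Proof of Corollary 1

Take $C_0\ge1$. Put $A=C_0(1+N_0\sigma_{\max})$ for OKS-SPT and $A=C_0$ for OKS-TPS. By the two theorems and (6), the respective regrets are at most
$$AR^2/\eta_f+\eta_fT/2+AR\sqrt\mu\,(T-N)\qquad\text{and}\qquad AR\sqrt T+AR\sqrt\nu\,T.$$
For (i), take $\gamma=2A$ and any $C\ge1$, and use $R'\sqrt T\le R'^2/(2\eta_f)+\eta_fT/2$. For (ii), the two conditions give $R^2/\eta_f\le R\sqrt\mu\,(T-N)/c$ and $\sqrt T\le\sqrt{\nu/c}\;T$, respectively. Hence $C=A(1+c^{-1}+c^{-1/2})$ suffices. $\square$
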